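# On the Exact Logarithmic Regret of Bandits with Knapsacks with Generic Arms and Degenerate Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the best coefficient of $\log T$ in the regret of bandits with knapsacks (BwK) with random costs, measured against the optimal dynamic policy. We assume that the arms' means are in general position, that mean rewards are below one, and that each arm's costs have a nonsingular covariance. The budgets are arbitrary fixed positive multiples of $T$, so the linear relaxation may be degenerate. Among algorithms with subpolynomial regret on all such instances, the best coefficient at a given instance is the value of a Gaussian control problem. At degenerate budgets, exploration is charged at random dual prices, and a second exploration requirement appears at level $\frac12\log T$. With one resource besides time, a single algorithm attains the best coefficient on every such instance. With two resources besides time, this is impossible for some budgets: every such algorithm loses a factor close to two on some instance.

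**Index Terms**—multi-armed bandits, bandits with knapsacks, asymptotic optimality, degeneracy

## I. INTRODUCTION

### A. Background

In bandits with knapsacks (BwK) [2], every pull of an arm earns a reward and draws on several limited resources. The model covers, for example, pricing with limited stock and advertising under a budget. Its distribution-free regret is known up to logarithmic factors [2], [3].

For the traditional multi-armed bandit (MAB), the distribution-dependent theory is also complete. Each instance has a constant $c$ such that every consistent algorithm suffers regret at least $(c-o(1))\log T$, and one algorithm attains this on all instances [9], [10], [12].

Ren, Liu, and Shroff [1] asked how much of this logarithmic behavior carries over to BwK. They obtained regret $O(n\log T/\Delta)$ for deterministic costs, where $\Delta$ is a gap between extreme points of a linear program (LP). They also named two obstacles: random costs are poorly understood, and the optimal reward is unknown, so that it has to be replaced by the LP value.

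Both obstacles are most severe when the LP is degenerate. This happens, for instance, when one optimal arm exhausts all budgets at the same rate, as in the experiments of [1]. With random costs, the LP can then exceed the optimal reward by order $\sqrt T$, which hides every logarithmic term. This paper finds the exact logarithmic term without excluding such budgets.

### B. Problem Formulation

**Notations.** We write $[k]:=\{1,\dots,k\}$ and $L:=\log T$. The norm $\|\cdot\|$ is the $l_1$ norm. Inequalities, maxima $\vee$, and positive parts $(\cdot)^+$ of vectors are taken coordinatewise.

**Arms.** There are $n$ arms and $d\ge2$ resources. Resource $d$ is time, and every pull uses one unit of it. A pull of arm $x$ returns a reward and $d-1$ further costs. This vector is drawn independently from an unknown distribution $\nu_x$ on $Q:=[0,1]^d$, and its coordinates may be correlated. Let $\theta_x\in Q$ be its mean. Let $\mu_x$ be the mean reward and $\lambda_x\in\mathbb R^d$ the mean cost vector, with $\lambda_x(d)=1$.

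**Resources.** The budgets are $B=Tb$, where $b>0$ is fixed and $b(d)=1$. The learner knows $T$ and $b$. The process ends when the learner quits, or after the first pull that overdraws a budget.

**Regrets.** Let $\mathrm{OPT}$ be the largest expected reward of a policy that knows $\nu=(\nu_1,\dots,\nu_n)$. The regret $\mathrm{Rg}_T(\nu)$ is $\mathrm{OPT}$ minus the learner's expected reward.

**Additional Assumptions.** For $j\in[d]$, add a *slack column* $n+j$ with $\mu_{n+j}=0$ and $\lambda_{n+j}=e_j$. Playing it means discarding one unit of resource $j$. Arms and slack columns are together called *columns*. An instance is *regular* if the following hold.

- **(A1)** Any $d+1$ of the $n+d$ vectors $(\mu_x,\lambda_x)\in\mathbb R^{d+1}$ are linearly independent.
- **(A2)** Every arm has $\mu_x<1$, and its $d-1$ random costs have a nonsingular covariance matrix.

Condition (A1) holds for almost all means, and neither condition involves $b$. A mean vector $\theta=(\theta_1,\dots,\theta_n)$ is *regular* if it satisfies (A1) and lies in the interior of $Q^n$. Regular instances have regular means.

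An algorithm is *consistent* if $\mathrm{Rg}_T(\nu)=o(T^a)$ for every $a>0$ and every regular $\nu$.

### C. Main Results

All results concern regular instances and fixed $b$, as $T\to\infty$.

1. We identify the infimum $c^*(\nu)$ of the coefficient of $\log T$ at $\nu$ over all consistent algorithms (Theorem 3).
2. We give one algorithm that has logarithmic regret on every regular instance. It attains $c^*(\nu)$ whenever the LP is non-degenerate or its solution uses a single column. For $d=2$, this covers every regular instance (Theorem 4).
3. For $d=3$ and suitable budgets, no consistent algorithm attains $c^*(\nu)$ on all regular instances (Theorem 5).

Thus the Lai–Robbins notion of an asymptotically optimal algorithm survives one knapsack and fails with two.

### D. Related Works

Logarithmic regret for deterministic costs was obtained in [4] and [1]. An asymptotically optimal policy for known deterministic costs with replenished resources was given in [13].

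For random costs and several resources, the logarithmic bounds of [4], [6], [7] need non-degeneracy or separation conditions and do not identify the optimal coefficient. Recent work on contextual BwK still assumes a unique dual solution [8]. The logarithmic bound of [5] allows degeneracy, but it is for $d=2$, a single optimal arm, and the weaker benchmark of the best fixed distribution. We know of no earlier exact coefficient for BwK with random costs at degenerate budgets.

Several of our tools are borrowed.

- Comparing with a hindsight solution and playing the largest coordinate of a re-solved LP come from online allocation [14], [15]; see also [16]. There, the random arrivals do not depend on the learner's actions.
- The change of measure is from [9], and joint information constraints are from [11].
- The sequence of estimating, planning, testing, and recovering follows [17].
- Pulling the arm with the smallest ratio of count to target is used in [4], [1].
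- Theorem 5 is a superefficiency phenomenon of the kind exhibited by Hodges' estimator [19].

## II. PRELIMINARIES

Let $A$ be the matrix with columns $\lambda_x$, $x\in[n+d]$. For $\beta\in\mathbb R^d_+$, consider
$$\max\{\mu\cdot s:\ As=\beta,\ s\ge0\}.\tag{1}$$
For a price vector $y$, put $r_x(y):=y\cdot\lambda_x-\mu_x$. For a set $J$ of columns, define
$$F(\theta,J):=\{y:\ r_x(y)\ge0\text{ for all columns }x,\ \ r_x(y)=0\text{ for }x\in J\}.$$
A *basis* $J$ is the set of tight columns at a vertex $y_J$ of the dual polyhedron $F(\theta,\emptyset)$. We write $\Delta_{x,J}:=r_x(y_J)$, which is positive for $x\notin J$. Let $\mathcal S$ be the set of nonnegative vectors supported within some basis.

Lemma 1 shows that (1) has a unique solution $s(\beta)$. Put $s^*:=s(b)$, let $I$ be its support, and let $\mathcal B$ be the family of bases containing $I$. The budget is *degenerate* if $|I|<d$. Let $\Gamma_x$ be the $d\times d$ covariance matrix of the costs of arm $x$, and let
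$$Z\sim\mathcal N\Big(0,\sum_{x\in I\cap[n]}s^*_x\Gamma_x\Big).$$

**Lemma 1.** *Let $\nu$ be regular.*

*(i) For every basis $J$, the submatrix $A_J$ is square and invertible. Problem (1) has a unique solution $s(\beta)$. The map $s(\cdot)$ is Lipschitz and is the inverse of $A:\mathcal S\to\mathbb R^d_+$. Also, $\|s(\beta)\|\le\|\beta\|$ and $\max_xs_x(\beta)\ge\|\beta\|/d^2$.*

*(ii) All mean vectors near $\theta$ are regular and have the same bases.*

*(iii) Almost surely, exactly one $J=J(Z)\in\mathcal B$ satisfies $(A_J^{-1}Z)_x>0$ for all $x\in J\setminus I$. Each $\pi_J:=\mathbb P\{J(Z)=J\}$ is positive. Every column outside $I$ is outside some $J\in\mathcal B$.*

For a distribution $\sigma$ on $Q$ and a point $q\in Q$, define
$$D(\sigma,q):=\sup\{\mathbb E_\sigma\log f-\log f(q):\ f\text{ affine and positive on }Q\}.$$
The next lemma collects standard properties. In one dimension, the duality in (ii) is from [12]. The volume argument for (iii) is from [18].

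**Lemma 2.** *(i) $D$ is nonnegative, convex in $q$, and jointly lower semicontinuous under weak convergence. It vanishes exactly when $q$ is the mean of $\sigma$.*

*(ii) For interior $q$, $D(\sigma,q)$ is finite and continuous in $\sigma$. It equals the minimum of $\mathrm{KL}(\sigma,\sigma')$ over distributions $\sigma'$ on $Q$ with mean $q$.*

*(iii) If $\sigma$ has interior mean $q$ and $\hat\sigma$ is the empirical distribution of $N$ samples, then $\mathbb Ee^{ND(\hat\sigma,q)}\le e(N+1)^d$.*

All proofs are in the appendix.

## III. ALGORITHMS AND REGRET BOUNDS

**Notations.** For $J\in\mathcal B$ and an arm $x\notin J$, define
$$K_{x,J}:=\inf\{D(\nu_x,\theta'_x):\ \mu'_x>y_J\cdot\lambda'_x\}.$$
An *exploration vector* $c\ge0$ is indexed by the arms outside $I$ and stands for $c_xL$ pulls of arm $x$. Its cost under the basis $J$ is
$$\Psi(c,J):=\sum_{x\in[n]\setminus J}\Delta_{x,J}\max\Big\{c_x,\frac1{2K_{x,J}}\Big\}.\tag{2}$$

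Let $u\le s^*$ be indexed by the arms in $I$. We say that $c$ *clears* $u$ if
$$\sum_{x\in[n]\setminus I}c_xD(\nu_x,\theta'_x)\ge1$$
for every regular $\theta'$ that agrees with $\theta$ on the arms in $I$ and whose LP solution $s'$ at $b$ has $s'_x<u_x$ for some arm $x\in I$.

**The control problem.** Fix an integer $k$, and start from $u=0$ and $c=0$. In each move, a player does the following.

1. It chooses an arm $x\in I$ with $u_x<s^*_x$ and increases $u_x$ by $s^*_x/k$.
2. It increases $c$, if necessary, so that $c$ clears the new $u$. Further increases are allowed.
3. It observes an independent $\mathcal N(0,s^*_x\Gamma_x/k)$ vector.

When no move is left, the observations sum to a copy of $Z$, and the player pays $\Psi(c,J(Z))$. Let $c^*(\nu)$ be the infimum of the expected payment over all $k$ and all randomized strategies with bounded $c$.

A player who fixes $c$ at the start obtains
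$$\bar c(\nu):=\inf_{c\text{ clears }s^*}\ \sum_{J\in\mathcal B}\pi_J\Psi(c,J)\ \ge\ c^*(\nu).\tag{3}$$

**Basic idea.** The arms in $I$ are pulled order $T$ times, so their total cost deviates from its mean by order $\sqrt T$. At a degenerate budget, the columns in $I$ cannot absorb this deviation. An optimal policy corrects it with order $\sqrt T$ plays of the other columns of a random basis $J(Z)$.

This has three consequences. An exploratory pull of $x$ costs $\Delta_{x,J(Z)}$, and it is free if $x$ is later needed for the correction. A wrong correction loses order $\sqrt T$, so the basis must be verified at level $\frac12\log T$. Finally, the learner gains by postponing exploration until it has seen part of the noise.

**Theorem 3.** *Let $\nu$ be regular.*

*(i) Every consistent algorithm satisfies $\liminf_T\mathrm{Rg}_T(\nu)/\log T\ge c^*(\nu)$.*

*(ii) For every $\epsilon>0$, there is a consistent algorithm, depending on $\nu$ and $\epsilon$, with $\limsup_T\mathrm{Rg}_T(\nu)/\log T\le c^*(\nu)+\epsilon$.*

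**Algorithm.** We next give an algorithm that does not depend on $\nu$. Put $M:=\lceil L\log L\rceil$ and $\omega:=1/\log L$. Let $N_x$ be the number of plays of column $x$ so far. Let $\hat\nu_x$ be the empirical distribution of the first $\min\{N_x,M\}$ samples of arm $x$. Hats mark quantities computed from $\hat\nu$. Define
$$\mathcal C(\ell):=\Big\{\theta'\in Q^n:\ \sum_{x\in[n]}\min\{N_x,M\}\,D(\hat\nu_x,\theta'_x)\le\ell+\sqrt L\Big\},$$
$$G_J(c):=\inf\Big\{\sum_{x\in[n]\setminus J}c_xD(\nu_x,\theta'_x):\ \theta'\in Q^n,\ \theta'=\theta\text{ on the arms in }J,\ F(\theta',J)=\emptyset\Big\}.$$

A positive $c$ clears $s^*$ exactly when $G_I(c)\ge1$ (Lemma 10). The *empirical version* of (3) uses this form of the constraint. It replaces $\nu$, $I$, and $s^*$ by $\hat\nu$, $\hat I$, and the restriction of $\hat s(b)$ to $\hat I$.

Below, $\beta$ is the remaining budget, net of discards. The algorithm quits as soon as some $\beta(j)<1$. If an object in Line 2 or Line 4 is undefined, it calls Recover.

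> **Algorithm 1** Certify Before Pulling (CBP).
>
> 1: Pull each arm $\lceil\sqrt L\rceil$ times.
>
> 2: Set $\hat I\leftarrow\{x:\hat s_x(b)>\omega\}$. Let $\hat c>0$ solve the empirical version of (3) to within $1/L$.
>
> 3: Run Phase$(\hat I,\hat c,L,m_1)$, where $m_1:=\sqrt TL^{1/20}$.
>
> 4: Let $\hat J$ be an empirical basis supporting $\hat s(\beta)$. Set $c'_x\leftarrow1/(2\hat K_{x,\hat J})$.
>
> 5: Run Phase$(\hat J,c',L/2,L^{9/10})$ and quit.
>
> **Phase**$(J,c,\ell,m)$
>
> 6: Pull each arm in $J$ until it has at least $M$ pulls.
>
> 7: **While** $F(\theta',J)=\emptyset$ for some $\theta'\in\mathcal C(\ell)$: among the arms with $N_x<M$, pull one minimizing $N_x/c_x$. If there is none, call Recover.
>
> 8: **While** $\|\beta\|>m$: find $w\ge0$ supported within $J$ with $\|\hat Aw-\beta\|\le\omega\|\beta\|$, and play a column maximizing $w_x$. If there is no such $w$, call Recover.
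>
> **Recover**
>
> 9: Pull each arm until it has at least $M$ pulls. From then on, always play a largest coordinate of an optimal solution of the empirical LP at $\beta$.

**Theorem 4.** *On every regular instance, CBP satisfies*
$$\limsup_T\mathrm{Rg}_T(\nu)/\log T\le\bar c(\nu)<\infty.$$
*If $|I|\in\{1,d\}$, then $\bar c(\nu)=c^*(\nu)$. In particular, for $d=2$, CBP has regret $(c^*(\nu)+o(1))\log T$ on every regular instance.*

The dependence on $\nu$ in Theorem 3(ii) cannot be removed in general.

**Theorem 5.** *Let $n=4$ and $d=3$. For every $a<2$ there is a budget vector $b$ such that every consistent algorithm has a regular instance $\nu$ with*
$$\limsup_T\mathrm{Rg}_T(\nu)/\log T>a\,c^*(\nu),\qquad c^*(\nu)>0.$$

**Remark.** *i)* At a non-degenerate budget, $\mathcal B=\{I\}$ and $c^*=\sum_{x\in[n]\setminus I}\Delta_{x,I}/K_{x,I}$. This is the MAB formula with reduced costs in place of gaps.

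*ii)* At a degenerate budget with $d=2$, there are two bases, each of probability $1/2$.

*iii)* The results are asymptotic and hold instance by instance. Ties excluded by (A1) and singular cost noise are not covered. We do not claim that Lines 2 and 7 run in polynomial time.

## IV. AN EXAMPLE

The second term of the maximum in (2) can dominate the regret. Take $d=2$, $b=(1/2,1)$, and independent Bernoulli rewards and costs. Let the pairs (mean reward, mean cost) of three arms be
$$(0.6,\,0.5),\qquad(0.5,\,0.25),\qquad(0.5-\delta,\,0.25),\qquad0<\delta<0.2.$$
This instance is regular, and $I=\{1\}$. Every other extreme point of the LP is worse by at least $0.1$, whatever $\delta$ is.

The basis $J=\{1,2\}$ has $y_J=(0.4,0.4)$, $\pi_J=1/2$, and $\Delta_{3,J}=\delta$. Raising the mean reward of arm 3 just above $0.5$ shows that $K_{3,J}\le4\delta^2$. Hence
$$c^*(\nu)\ge\frac1{16\delta}.$$
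So the bound $O(n\log T/\Delta)$ of [1] does not extend to random costs, even against $\mathrm{OPT}$. The learner must rank two arms that the LP solution never uses.

## V. CONCLUSION

For regular instances and fixed budget rates, the best coefficient of $\log T$ in BwK is the value of a Gaussian control problem. One algorithm attains it everywhere when there is one resource besides time. With two such resources and suitable budgets, no algorithm does. Finite-time versions of these results remain open.

## APPENDIX

Throughout, $T$ is large. Constants $C$ depend on the instance and on $b$, but not on $T$, and may change from line to line.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) The vectors $(\mu_x,\lambda_x)$ of the columns tight at $y$ are orthogonal to $(-1,y)$. By (A1), there are at most $d$ of them and they are independent. Since $\mu_x=y\cdot\lambda_x$, their cost vectors are independent too. Hence $A_J$ is square and invertible for each basis.

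The dual polyhedron is nonempty and lies in $\mathbb R^d_+$, so some vertex $y_J$ is dual optimal for (1). By complementary slackness, the optimal solutions are the feasible ones supported within $J$, and there is only one. Conversely, each $w\in\mathcal S$ is optimal for the budget $Aw$.

Thus $s(\cdot)$ is linear on finitely many closed cones covering $\mathbb R^d_+$, and so it is Lipschitz. The norm bounds hold because every column has norm in $[1,d]$ and $s(\beta)$ has at most $d$ nonzero entries.

(ii) Regularity is an open condition, and the bases of $\theta$ remain bases nearby. A nonzero vertex has a tight arm, and arms have positive mean costs. Hence vertices are uniformly bounded near $\theta$. A set that is a basis along a sequence $\theta^k\to\theta$ is therefore tight at a feasible limit point, so it is a basis of $\theta$.

(iii) The LP value is positive, so $I$ contains an arm. By (A2), $Z$ has a positive density on $\{z:z(d)=0\}$.

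For $J\in\mathcal B$, the functionals $z\mapsto(A_J^{-1}z)_x$, $x\in J\setminus I$, are independent and vanish at $b$. Since $b(d)=1$, they remain independent on $\{z(d)=0\}$. So they are all positive at $Z$ with positive probability, and almost surely none vanishes. For such a $z$, the functionals of $J$ are all positive exactly when $J$ is the support of $s(b+tz)$ for small $t>0$. This identifies a unique $J$.

Finally, move some $y_J$ slightly so that $r_x$ stays zero on $I$ and becomes positive on $J\setminus I$. This gives
$$y^\circ\in F(\theta,I)\quad\text{with}\quad r_x(y^\circ)>0\text{ for all }x\notin I.\tag{4}$$
The set $F(\theta,I)$ is a polytope with vertices $y_J$, $J\in\mathcal B$. The last claim follows. ∎

*Proof of Lemma 2.* (i) $D$ is a supremum of functions that are continuous in $(\sigma,q)$ and convex in $q$. Taking $f=1$ gives $D\ge0$, and Jensen's inequality gives $D=0$ at the mean. At any other point, $f=1+\epsilon g$ with a suitable affine $g$ gives $D>0$.

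(ii) The set $\mathcal F$ of affine $f\ge0$ on $Q$ with $f(q)=1$ is a $d$-dimensional convex body. Replacing $f$ by $(1-\alpha)f+\alpha$ lowers $\log f$ by at most $-\log(1-\alpha)$, and the resulting logarithms are bounded and equicontinuous. Hence $D(\sigma,q)=\max_{\mathcal F}\mathbb E_\sigma\log f$, and this is finite and continuous in $\sigma$.

Let $f^*$ be a maximizer. First-order optimality gives $\mathbb E_\sigma[f/f^*]\le f(q)$ for all affine $f\ge0$ on $Q$. So the functional $f\mapsto f(q)-\mathbb E_\sigma[f/f^*]$ equals $af(q')$ for some $a\ge0$ and $q'\in Q$. Then $\sigma':=\sigma/f^*+a\delta_{q'}$ is a distribution with mean $q$, and $\mathrm{KL}(\sigma,\sigma')\le\mathbb E_\sigma\log f^*$.

Conversely, any $\sigma'$ with mean $q$ satisfies $\mathrm{KL}(\sigma,\sigma')\ge\mathbb E_\sigma\log f-\log\mathbb E_{\sigma'}f$, and $\mathbb E_{\sigma'}f=f(q)$.

(iii) Let $f^*$ be the maximizer for $\hat\sigma$, and put $\alpha=1/(N+1)$. The set $(1-\alpha)f^*+\alpha\mathcal F$ fills a fraction $\alpha^d$ of $\mathcal F$. On it, the product of $f$ over the samples is at least $e^{ND(\hat\sigma,q)-1}$. The average of this product over $\mathcal F$ has expectation one. ∎

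### B. The Optimal Reward and a Regret Decomposition

Draw an infinite sequence of samples for each arm in advance. Let $W_x(t)$ be the sum of the first $t$ centered cost vectors of arm $x$, interpolated linearly. A *count vector* is an $N\in\mathbb R_+^{n+d}$ whose arm coordinates are at most $2T$. Put
$$W(N):=\sum_{x\in[n]}W_x(N_x),\qquad\Phi(N):=AN+W(N).$$

The *final count vector* $N$ of an algorithm lists its pulls, omitting an overdrawing last pull. Its slack coordinates are the amounts of the resources that these pulls did not consume. Then $\Phi(N)=B$, and the expected reward is within $1$ of $\mathbb E[\mu\cdot N]$.

Let $t_0:=\lceil T/L^2\rceil$, and define
$$Z_T:=-T^{-1/2}\sum_{x\in I\cap[n]}\big(W_x(Ts^*_x)-W_x(t_0)\big),\qquad J_T:=J(Z_T),$$
with an arbitrary choice when $J(Z_T)$ is undefined. By the central limit theorem, $\mathbb P\{J_T=J\}\to\pi_J$. Moreover, $J_T$ is independent of the first $t_0$ samples of every arm.

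**Lemma 6.** *There are a random count vector $N^\circ\in\mathcal S$ and events $\mathcal T\subset\mathcal E$, with $\mathbb P(\mathcal E)\ge1-T^{-2}$ and $\mathbb P(\mathcal T)\ge1-CL^{-1/20}$, such that the following hold.*

*(a) On $\mathcal E$, we have $\Phi(N^\circ)=B$ and $\|N^\circ-Ts^*\|\le C\sqrt{TL}$. For all count vectors,*
$$\|W(N)-W(N')\|\le C\big(1+\sqrt{L\|N-N'\|}\big).\tag{5}$$

*(b) On $\mathcal T$, the support of $N^\circ$ is $J_T$, and*
$$\tfrac12\sqrt TL^{-1/20}\le N^\circ_x\le C\sqrt TL^{1/40}\qquad(x\in J_T\setminus I).\tag{6}$$
*Moreover, whenever $\|N-N^\circ\|\le L^2$, every count vector $N'$ satisfies*
$$\|W(N)-W(N')\|\le C\big(L^{-1/4}\|N-N'\|+\sqrt L\big).\tag{7}$$

*Proof.* **Step 1.** Hoeffding's inequality and a union bound over intervals of samples give (5) on an event $\mathcal E$ of the stated probability. On $\mathcal E$, the arm coordinates of $s(B-W(N))$ define a continuous map of $[0,T]^n$ into itself. Brouwer's theorem gives $N^\circ=s(B-W(N^\circ))$; take the lexicographically first such point. Part (a) follows because $s(\cdot)$ is Lipschitz. Off $\mathcal E$, put $N^\circ=Ts^*$.

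**Step 2.** By Chebyshev's inequality and the Berry–Esseen theorem, with probability $1-O(L^{-1/20})$,
$$\|Z_T\|\le L^{1/40},\qquad|(A_J^{-1}Z_T)_x|\ge L^{-1/20}\quad(J\in\mathcal B,\ x\in J\setminus I).$$
By (a), $B-W(N^\circ)=Tb+\sqrt T(Z_T+O(L^{-1/2}))$. Applying $A_{J_T}^{-1}$ gives a positive vector, which must be $N^\circ$. This proves the claim about the support and (6).

**Step 3.** We show that the noise is small near the random point $N^\circ$. Let $m=\lceil L^3\rceil$. For an arm $x$ and $0\le i\le T/m$, call the block $[(i-1)m,(i+2)m]\cap\mathbb R_+$ *rough* if it contains $t,t'$ with
$$\|W_x(t)-W_x(t')\|>2d+L^{1/10}\sqrt{|t-t'|}.$$
By Hoeffding's inequality, a block is rough with probability at most $1/L$.

Let $\Phi^{x,i}$ be $\Phi$ with the costs in this block replaced by $\lambda_x$. Let $H_{x,i}$ be the event that some count vector $N\in\mathcal S$ has $N_x\in[im,(i+1)m]$ and $\|\Phi^{x,i}(N)-B\|\le3dm$. This event is independent of the block. On $\mathcal E$, it holds whenever $N^\circ_x\in[im,(i+1)m]$.

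On $\mathcal E$, a witness $N$ for $H_{x,i}$ satisfies $\|\Phi(N)-\Phi(N^\circ)\|\le6dm$. Lemma 1(i) and (5) then give $\|N-N^\circ\|\le Cm$. So on $\mathcal E$ at most $C$ of the events $H_{x,i}$ occur, and $\sum_i\mathbb P(H_{x,i})\le C$.

By independence, the probability that $\mathcal E$ holds and the block around some $N^\circ_x$ is rough is at most $C/L$. Let $\mathcal T$ be the event that $\mathcal E$ and the bounds of Step 2 hold and none of these blocks is rough.

Put $k=\|N-N'\|$. If $k\le L^3/2$, then (7) follows from $L^{1/10}\sqrt k\le L^{-1/4}k+\sqrt L$. Otherwise it follows from (5). ∎

Let $J$ be a basis supporting $N^\circ$, and put $\rho(N):=\sum_{x\in[n+d]}\Delta_{x,J}N_x$.

**Lemma 7.** *Let $\Phi(N)=B$. On $\mathcal E$,*
$$\|N-N^\circ\|\le C(\rho(N)+L),\qquad\mu\cdot(N^\circ-N)\ge\rho(N)/2-CL.$$
*On $\mathcal T$, $\mu\cdot(N^\circ-N)=(1+O(L^{-1/4}))\rho(N)+O(\sqrt L)$.*

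*Proof.* Put $V=W(N)-W(N^\circ)=A(N^\circ-N)$. Since $\rho(N^\circ)=0$,
$$\mu\cdot(N^\circ-N)=\rho(N)+y_J\cdot V.$$
The coordinates of $N$ outside $J$ sum to at most $C\rho(N)$, and $A_J$ is invertible. Hence $\|N-N^\circ\|\le C(\rho(N)+\|V\|)$.

Substituting this into (5) gives $\|V\|\le\delta\rho(N)+C_\delta L$ for any fixed $\delta>0$. Substituting it into (7) gives $\|V\|\le C(L^{-1/4}\rho(N)+\sqrt L)$. ∎

Put $\kappa:=1/(2d^2)$. A step that plays column $x$ at remaining budget $\beta$ is *safe* if $s_x(\beta)\ge\kappa\|\beta\|$. In the next lemma, $N$ is the current vector of plays, so $\beta=B-\Phi(N)$.

**Lemma 8.** *There are $\delta_0>0$ and $C_1,C_2$ with the following property. Let $\Phi(\bar N)=B$, and suppose that*
$$\|W(\bar N)-W(N')\|\le\delta\|\bar N-N'\|+K$$
*for all count vectors $N'$, where $\delta\le\delta_0$ and $K\ge1$.*

*Consider a run that quits once some $\beta(j)<1$. Observe it from a moment at which $U:=(\bar N-N)^+\in\mathcal S$. Let $E$ bound the value of $\|(N-\bar N)^+\|$ at that moment plus the number of unsafe steps made since. Up to and including the first time that $\|\beta\|<C_2(E+K)$,*
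$$\|U-s(\beta)\|\le C_1(\delta\|\beta\|+E+K),\tag{8}$$
$$\sum_{x\in[n]}U_x\le C_1\big(\min_j\beta(j)+E+K\big).\tag{9}$$
*Before that time, every safe step plays a column with $U_x\ge\kappa\|\beta\|/2$. If the run ends with $\min_j\beta(j)\le m_0$, then at its end $\mu\cdot(\bar N-N)\le C(m_0+E+K)$.*

*Proof.* The support of $U$ only shrinks, so $U\in\mathcal S$ and $U=s(AU)$ throughout. Suppose inductively that the excess $\|(N-\bar N)^+\|$ is at most $E$. We have
$$\beta=AU-A(N-\bar N)^++W(\bar N)-W(N).$$
Hence $\|U-s(\beta)\|\le C(E+\delta\|U\|+K)$. Since $\|U\|\le\|\beta\|+\|U-s(\beta)\|$, this gives (8) for small $\delta_0$.

The function $W$ depends only on arm coordinates, and every arm has a positive mean cost in every resource. Reading the same identity in coordinate $j$ therefore gives (9).

For small $\delta_0$ and large $C_2$, (8) shows that a safe column has $U_x\ge\kappa\|\beta\|/2\ge1$. So safe steps do not increase the excess, and unsafe steps increase it by at most one. This closes the induction.

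For the last claim, apply (9) at the end of the run or at the stated first time, whichever is earlier. Afterwards, $U$ only decreases. ∎

**Lemma 9.** *We have $\mathrm{OPT}=\mathbb E[\mu\cdot N^\circ]+o(L)$. Hence every algorithm, with final count vector $N$, satisfies*
$$\mathrm{Rg}_T=\mathbb E[\mu\cdot(N^\circ-N)]+o(L)\ge(1-o(1))\,\mathbb E[\rho(N)\mathbf 1_{\mathcal T}]-o(L).\tag{10}$$
*Every consistent algorithm satisfies*
$$\mathbb E\|N-N^\circ\|\le T^{o(1)}.\tag{11}$$

*Proof.* By Lemma 7, for any policy, $\mu\cdot(N-N^\circ)$ is at most $C\sqrt L$ on $\mathcal T$, at most $CL$ on $\mathcal E$, and at most $T$ otherwise. This bounds $\mathrm{OPT}$ from above.

For the reverse bound, always play a largest coordinate of $s(\beta)$, and quit once some $\beta(j)<1$. All steps are safe. Apply Lemma 8 with $\bar N=N^\circ$ and $E=0$. The loss is at most $C\sqrt L$ on $\mathcal T$ by (7), and at most $CL$ on $\mathcal E$ by (5). The remaining claims follow from Lemma 7. ∎

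### C. Continuity of the Tests

**Lemma 10.** *Let $J\in\{I\}\cup\mathcal B$, let $\nu^k\to\nu$ weakly, and let $c^k\to c>0$.*

*(i) Suppose $F(\theta^k,J)=\emptyset$ and $\theta^k_x\to\theta_x$ for the arms in $J$. Then some arm lies outside $J$, and*
$$\liminf_k\sum_{x\in[n]\setminus J}c^k_xD(\nu^k_x,\theta^k_x)\ge G_J(c).$$

*(ii) Suppose some arm lies outside $J$. Then $G_J(c)>0$, and the infimum is unchanged if $\theta'$ must be regular. The function $G^k_J$ computed from $\nu^k$ satisfies $G^k_J(c^k)\to G_J(c)$. For large $k$, it also satisfies $G^k_J(c')\le C\min_xc'_x$ for all $c'>0$.*

*(iii) The vector $c$ clears $s^*$ if and only if $G_I(c)\ge1$. For $J\in\mathcal B$, $G_J(c)=\min_{x\in[n]\setminus J}c_xK_{x,J}$.*

*Proof.* Call $y$ *strict* for $\theta'$ if $r'_x(y)=0$ on $J$ and $r'_x(y)>0$ on all other columns. The true $\theta$ has a strict point, namely $y_J$ or the point in (4).

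The existence of a strict point survives small perturbations of all means, because the columns in $J$ are independent. Emptiness of $F(\theta',J)$ also survives them when $\theta'=\theta$ on $J$. Indeed, $J$ contains an arm with positive costs, so candidate prices are bounded.

Let $F_0:=\{y\ge0:r_x(y)=0\text{ on }J\}$. On $F_0$, we have $y\cdot b=\mu\cdot s^*<1$. So there is an interior point $z\in Q$, with reward near one and costs near zero, whose reduced cost is negative on all of $F_0$.

Suppose $\theta'=\theta$ on $J$ and $\theta'$ has no strict point. Put $\theta^\epsilon_x=(1-\epsilon)\theta'_x+\epsilon z$ for the arms outside $J$. We claim that
$$F(\theta^\epsilon,J)=\emptyset,\qquad D(\nu_x,\theta_x^\epsilon)\le D(\nu_x,\theta'_x)+C\epsilon.\tag{12}$$
The second claim is convexity. For the first, any $y\in F(\theta^\epsilon,J)$ has $r'_x(y)>0$ for all arms outside $J$. Mixing $y$ with a little of a strict point of $\theta$ makes the remaining slack columns strict as well, a contradiction.

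(i) Any limit point $\theta'$ of $\theta^k$ has no strict point. In particular, $\theta'\ne\theta$. Apply lower semicontinuity and (12).

(ii) If $G_J(c)=0$, a minimizing sequence would converge to $\theta$, which is impossible by the proof of (i).

By (12), the infimum may be taken over interior points. Regular points are dense among these, because the free arms can be moved one at a time off finitely many hyperplanes. Since $D(\nu_x,\cdot)$ is continuous in the interior, the infimum may be taken over regular points.

An interior alternative remains an alternative after its arms in $J$ are given the means of $\nu^k$. Lemma 2(ii) then gives $\limsup G_J^k(c^k)\le G_J(c)$, and (i) gives the reverse bound. Moving a single arm to $z$ gives the last claim.

(iii) Let $\theta'$ be regular and equal to $\theta$ on $I$. By complementary slackness, $F(\theta',I)\neq\emptyset$ exactly when $s'=s^*$. The arms in $s^*$ exhaust some resource, and all arms of $\theta'$ use that resource. Hence $s'=s^*$ exactly when $s'_x\ge s^*_x$ for all arms in $I$. With (ii), this proves the first claim.

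For a basis $J$, the only candidate price is $y_J$. This proves the second claim. ∎

In particular, each $K_{x,J}$ is positive, finite, and continuous in $\nu$.

### D. Proof of Theorem 4

**Step 1** defines the events that we need. Let $\mathcal A$ be the event that, for every arm, the mean of the first $M$ samples is within a small fixed $\delta_1$ of $\theta_x$. Since $M/L\to\infty$, we have $\mathbb P(\mathcal A)\ge1-T^{-2}$.

Let $\mathcal K_\ell$ be the event that $\theta\in\mathcal C(\ell)$ for all vectors of sample sizes in $[M]^n$. By Lemma 2(iii),
$$\mathbb P(\mathcal K_\ell^c)\le\big(eM(M+1)^d\big)^ne^{-\ell-\sqrt L}\le e^{-\ell}.$$

Call $\hat\nu_x$ *close to* $\nu_x$ if their moments differ by at most $L^{-1/5}$ for all monomials of degree at most $\log L$. Let $\mathcal M$ be the event that this holds for all arms and all sample sizes in $[\sqrt L,M]$. Hoeffding's inequality gives $\mathbb P(\mathcal M)\ge1-1/L$. Any sequence of close estimates converges weakly to $\nu$, so the $o(1)$ terms below are uniform on $\mathcal M$.

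**Step 2** gives a coarse bound. Work on $\mathcal A$. Suppose Line 8 is executed with $J$ contained in a true basis. Then $w\in\mathcal S$ and $\|w\|\le2\|\beta\|$, so Lemma 1(i) gives
$$\|w-s(\beta)\|\le C(\omega+\delta_1)\|\beta\|\le\kappa\|\beta\|/2.$$
Hence the step is safe. By Lemma 1(ii), the same holds for the LP steps of Line 9.

On $\mathcal K_\ell$, Line 7 can end normally only if $F(\theta,J)\ne\emptyset$, that is, only if $J$ is contained in a true basis. All remaining steps pull an arm with fewer than $M$ pulls, so there are at most $nM$ of them.

Apply Lemma 8 with $\bar N=N^\circ$ on $\mathcal E\cap\mathcal A\cap\mathcal K_L$.

- If $\mathcal K_{L/2}$ also holds, the loss $\mu\cdot(N^\circ-N)$ is at most $CM$.
- Otherwise it is at most $Cm_1$, because at most $m_1$ steps follow Line 3.

Let $\mathcal G:=\mathcal T\cap\mathcal A\cap\mathcal M\cap\mathcal K_{L/2}$, and note that $\mathcal K_{L/2}\subset\mathcal K_L$. The expected loss outside $\mathcal G$ is at most
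$$CML^{-1/20}+Cm_1T^{-1/2}+C=o(L).\tag{13}$$
From now on, we work on $\mathcal G$.

**Step 3** analyzes the plan and Line 7. By Lemma 1, $\|\hat s(b)-s^*\|\le CL^{-1/5}$, so $\hat I=I$. The estimates of $\pi_J$, $\Delta_{x,J}$, and $K_{x,J}$ converge to their true values.

If $c>0$ clears $s^*$, then $(1+\epsilon)c$ is eventually feasible for the empirical program, by Lemma 10. Such a $c$ exists because $G_I$ is positive and homogeneous. By Lemma 1(iii), the objective tends to infinity with each coordinate, so $\hat c$ is bounded. By Lemma 10(ii), $\hat c$ is also bounded away from zero. Therefore
$$G_I(\hat c)\ge1-o(1),\qquad\sum_J\pi_J\Psi(\hat c,J)\le\bar c+o(1).\tag{14}$$

Now let Phase be called with $J\in\{I\}\cup\mathcal B$, with $c$ in a fixed compact set of positive vectors, and with $G_J(c)\ge\ell/L-o(1)$. We claim that
$$\text{Line 7 ends normally and pulls }x\text{ only while }N_x\le(1+o(1))c_xL.\tag{15}$$

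Suppose not. Then for some $\epsilon>0$ and a sequence of $T$, the loop condition holds while $N_x\ge(1+\epsilon)c_xL$ for all arms outside $J$. Let $\theta'$ be a witness. The arms in $J$ have $M\gg L$ samples, so $\theta'_x\to\theta_x$ on $J$ by Lemma 2(i). By Lemma 10(i), the sum defining $\mathcal C(\ell)$ is at least $(1+\epsilon-o(1))\ell$. This contradicts $\theta'\in\mathcal C(\ell)$.

**Step 4** shows that $\hat J=J_T$. Put $J=J_T$ and $U=(N^\circ-N)^+$. When Line 8 first starts, the following hold:
$$U_x\ge T^{2/3}/2\ \ (x\in I),\qquad N_x\le M\ \ (x\in[n]\setminus I),\tag{16}$$
and no slack column has been played.

Apply Lemma 8 with $E=nM$, $\delta=CL^{-1/4}$, and $K=C\sqrt L$. By (8) and closeness of the estimates,
$$\|\hat AU-\beta\|\le C(L^{-1/5}\|\beta\|+M).\tag{17}$$
By (6), the part of $U$ outside $I$ has norm at most $CL^{-1/40}m_1$. So the restriction of $U$ to $I$ is a valid $w$ while $\|\beta\|>m_1$, and Recover is not called.

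Lemma 8 also gives $U_x\ge\kappa m_1/2-1$ for all $x\in I$ throughout this phase. By (9), every $\beta(j)$ is at least $m_1/C$. The algorithm therefore cannot quit in this phase or during the exploration that follows.

At Line 4, (6) shows that every coordinate of $U$ in $J$ is at least $m_1L^{-1/10}/3$. By (17), $\hat A_J^{-1}\beta>0$. Since $J$ is an empirical basis, $\hat J=J$.

**Step 5** computes the loss. Let $N^e$ be the vector of plays after the second execution of Line 7. Since $G_J(c')\ge1/2-o(1)$, (15) applies to both phases. For arms $x\notin J$,
$$N^e_x\le(1+o(1))L\max\{\hat c_x,1/(2K_{x,J})\}.$$
Slack columns outside $J$ have not been played.

Fix the coordinates outside $J$ at their values in $N^e$. By (7), the map
$$N_J\mapsto A_J^{-1}\Big(B-\sum_{x\notin J}N^e_x\lambda_x-W(N)\Big)$$
sends the ball of radius $L^2/2$ around $N^\circ_J$ into itself. A fixed point gives a count vector $\bar N\ge N^e$ with $\Phi(\bar N)=B$ and $\|\bar N-N^\circ\|\le L^2$. By Lemma 7,
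$$\mu\cdot(N^\circ-\bar N)\le(\Psi(\hat c,J)+o(1))L.$$

Apply Lemma 8 to $\bar N$ with $E=0$ and $K=C\sqrt L$. By (8), $w=\bar N-N$ is valid in Line 8 while $\|\beta\|>L^{9/10}$. So Recover is never called, and the run ends with $\mu\cdot(\bar N-N)\le CL^{9/10}$.

The loss on $\mathcal G$ is thus at most $(\Psi(\hat c,J_T)+o(1))L$. The plan $\hat c$ is independent of $J_T$, and (14) needs only closeness of the initial estimates. Combining (10), (13), and (14) gives the regret bound.

**Step 6** treats the equality cases. If $|I|=d$, then $J(Z)$ is deterministic. The final $c$ must clear $s^*$, so $c^*=\bar c$.

Suppose $I=\{x\}$. An alternative with $s'\ne s^*$ has $F(\theta',I)=\emptyset$, and hence $s'_x=0$. So clearing any $u>0$ is the same as clearing $s^*$. The player must do this before the first observation, and $\Psi$ is nondecreasing in $c$. Again $c^*=\bar c$. ∎

### E. Proof of Theorem 3

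We use the following form of the change of measure in [9]. Primes refer to an alternative instance $\nu'$.

**Lemma 11.** *Suppose all $\mathrm{KL}(\nu_x,\nu'_x)$ are finite, and let $a'<a$. Let $H_T$ be an event determined by the history up to a stopping time. Suppose that on $H_T$ the counts at that time satisfy $\sum_xN_x\mathrm{KL}(\nu_x,\nu'_x)\le a'L+C$. If $\mathbb P'(H_T)\le T^{-a+o(1)}$, then $\mathbb P(H_T)\to0$.*

*Proof.* Fix $a''\in(a',a)$. On $H_T$, each changed arm has $O(L)$ pulls. By the strong law of large numbers, the probability that $H_T$ holds and the log-likelihood ratio exceeds $a''L$ tends to zero. The rest of $H_T$ has probability at most $T^{a''}\mathbb P'(H_T)$. ∎

Given a regular $\theta'$, we take $\nu'$ from Lemma 2(ii). Each $\nu_x$ is absolutely continuous with respect to $\nu'_x$, so $\nu'$ is regular.

*Proof of (i).* Fix a consistent algorithm. Pass to a subsequence along which $\mathrm{Rg}_T/L$ tends to its lower limit $v$, which we may assume finite. Fix $\epsilon\in(0,1/2)$.

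**Step 1** proves the requirement at level $\frac12\log T$. With probability tending to one, the final counts satisfy
$$N_x\ge(1-\epsilon)\frac{L}{2K_{x,J_T}}\qquad(x\in[n]\setminus J_T).\tag{18}$$

Fix $J\in\mathcal B$ and an arm $x\notin J$. Change only arm $x$, to obtain a regular $\theta'$ with $r'_x(y_J)<0$ and $D(\nu_x,\theta'_x)<K_{x,J}/(1-\epsilon)$.

Let $H_T$ be the event that every column in $J$ has final count at least $\sqrt T/L$, while $N_x<(1-\epsilon)L/(2K_{x,J})$. Under $\nu'$, the set $J$ is not a basis, so $N^{\circ\prime}$ vanishes on some column of $J$. By (11), $\mathbb P'(H_T)\le T^{-1/2+o(1)}$. Lemma 11 gives $\mathbb P(H_T)\to0$.

Under $\nu$, Lemma 6 and (11) show that all columns of $J_T$ have count at least $\sqrt T/L$, with probability tending to one. This proves (18).

**Step 2** proves the requirement at level $\log T$. Fix $u$ and $c$ such that $(1+\epsilon)c$ does not clear $u$. Then the following event has vanishing probability: at some time,
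$$N_x\ge\lfloor Tu_x\rfloor\ \ (x\in I\cap[n])\qquad\text{and}\qquad N_x\le c_xL\ \ (x\in[n]\setminus I).\tag{19}$$
Indeed, let $\theta'$ witness the failure to clear. Some arm has $s'_x<u_x$. Under $\nu'$, Lemma 6(a) shows that (19) forces $\|N-N^{\circ\prime}\|\ge T/C$. So (19) has probability at most $T^{-1+o(1)}$ under $\nu'$, and Lemma 11 applies.

**Step 3** shows that the last part of $s^*$ is cheap to clear. For small $\eta>0$,
$$c\text{ clears }(1-\eta)s^*\ \Longrightarrow\ c+\epsilon\mathbf 1\text{ clears }s^*.\tag{20}$$

It suffices to consider alternatives with $s'\ne s^*$ and $s'\ge(1-\eta)s^*$ on the arms. The support of $s'$ cannot contain $I$, so $s'_{n+j}=0$ for some slack column $n+j\in I$. The nonnegative arm vector $s'-(1-\eta)s^*$ therefore has total mass at least $s^*_{n+j}$.

Let $j'$ be a resource exhausted by the arms in $s^*$. The same vector uses at most $\eta b(j')$ of it. Hence some arm has $\lambda'_x(j')\le C\eta$. For small $\eta$, this arm is outside $I$ and $j'\ne d$. By data processing, $D(\nu_x,\theta'_x)$ is at least the Bernoulli divergence between $\lambda_x(j')$ and $\lambda'_x(j')$. This exceeds $1/\epsilon$ for small $\eta$, which proves (20).

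Fix such an $\eta$ with $1/\eta$ an integer.

**Step 4** bounds the exploration done before the end. Let $\tau$ be the first time at which $N_x\ge\lfloor(1-\eta)Ts^*_x\rfloor$ for all arms in $I$. By (11), $\tau$ is finite with probability tending to one. We claim that, for some $C_0$,
$$\limsup_T\mathbb P\Big\{\tau<\infty,\ \max_{x\in[n]\setminus I}N_x(\tau)>C_0L\Big\}\le\epsilon.\tag{21}$$

On the event that a given arm is the last to reach its threshold, the history up to $\tau$ does not involve its later samples. Their contribution to $Z_T$ converges to a nondegenerate Gaussian on $\{z(d)=0\}$. The rest of $Z_T$ is bounded in probability. So, outside an event of probability $\epsilon/2$, each $J\in\mathcal B$ has conditional probability at least some $p_0>0$, given all the other randomness.

Every arm outside $I$ is outside some $J\in\mathcal B$. If $P_T$ is the probability in (21), it follows that
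$$\mathbb E[\rho(N)\mathbf 1_{\mathcal T}]\ge\frac{C_0L}{C}\big(p_0(P_T-\epsilon/2)-o(1)\big).$$
By (10), the left side is at most $(v+o(1))L$. Thus (21) holds for large $C_0$.

**Step 5** converts the algorithm into a strategy. Let $k$ be a multiple of $1/\eta$. Cut the samples of each arm $x\in I$ into blocks ending at $\lfloor iTs^*_x/k\rfloor$, $i=1,2,\dots$

The *noise* of a block is its centered cost sum multiplied by $-T^{-1/2}$. By the central limit theorem, each block can be coupled with an $\mathcal N(0,s_x^*\Gamma_x/k)$ vector so that its noise differs from that vector by $o(1)$ in probability.

The player simulates the algorithm. It generates block $i+1$ of arm $x$ from its own $i$-th observation of $x$, for $1\le i\le k$, through this coupling. It draws all other samples privately. The simulated samples have exactly the law $\nu$.

Suppose the algorithm completes block $i\le k$ of arm $x$ at a time at most $\tau$. The player rounds the current counts $N/L$ outside $I$ up to multiples of $\epsilon$ and multiplies them by $1+\epsilon$. It uses the result as $c$ in its $i$-th move on $x$. After the move at time $\tau$, it adds $\epsilon\mathbf 1$ to $c$ and makes all remaining moves. This is legal by (20).

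The player *aborts* if a proposed move is illegal, if one of the counts outside $I$ exceeds $C_0L$ by time $\tau$, or if the algorithm stops before $\tau$. It then finishes with $c\vee c^0$, where $c^0$ is a fixed vector clearing $s^*$. The strategy is legal and bounded.

Only finitely many pairs $(u,c)$ can be proposed. By (19) and (21), the probability of aborting is at most $\epsilon+o(1)$. On $\mathcal T$ and under (18), the player's final $c$ satisfies
$$\Psi(c,J_T)\le(1+2\epsilon)\rho(N)/L+C\epsilon+C\mathbf 1_{\{\text{abort}\}},$$
where $C$ does not depend on $\epsilon$, $C_0$, or $k$.

Up to $o(1)$ in probability, the player's $Z$ differs from $Z_T$ by two blocks per arm. So $\limsup_T\mathbb P\{J(Z)\ne J_T\}$ tends to zero as $k\to\infty$. The bound on $c$ does not depend on $k$. Taking expectations, using (10), and letting first $T$ and then $k$ tend to infinity gives
$$c^*\le(1+2\epsilon)v+C\epsilon.$$
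Let $\epsilon\to0$. ∎

*Proof of (ii).* Fix a bounded strategy with expected payment at most $c^*(\nu)+\epsilon$. Replace Lines 1 and 2 of CBP as follows.

First pull each arm in $I$ exactly $M$ times and every other arm $\lceil\sqrt L\rceil$ times. Then, for each move $(x,u,c)$ of the strategy:

1. Pull each arm $z\notin I$ until $N_z\ge(1+\epsilon)c_zL$.
2. Check that every $\hat\nu_z$ is close to $\nu_z$ in the sense of Appendix D. If not, call Recover.
3. Pull $x$ until $N_x\ge Tu_x-T^{2/3}$.
4. Compute the noise of these new samples using $\lambda_x$. Convert it to a Gaussian vector by a coupling as in Step 5 above, and give this observation to the strategy.

After the last move, continue at Line 3 with $\hat I=I$ and $\hat c=c+\epsilon\mathbf 1$.

**Step 1** proves consistency. Let the true instance be any regular $\nu'$. If $\theta'_x\ne\theta_x$ for some arm in $I$, the first check fails with probability at least $1-T^{-2}$.

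Otherwise, suppose a check passes although $s'_z<u_z$ for some arm $z\in I$. Since $c$ clears $u$ and is bounded, Lemma 2(ii) gives
$$\sum_{z\in[n]\setminus I}N_zD(\hat\nu_z,\theta'_z)\ge(1+\epsilon-o(1))L.$$
This is impossible on $\mathcal K'_L$.

Hence, on $\mathcal K'_L\cap\mathcal E'$, item 3 keeps $N_x\le N^{\circ\prime}_x$, and the new initial stage creates an excess of at most $nM$. Step 2 of Appendix D applies from the end of this stage. The regret under $\nu'$ is $O(M)$, so the algorithm is consistent.

**Step 2** bounds the regret under $\nu$. On $\mathcal G$, all checks pass, $G_I(\hat c)\ge1$, and (16) holds. Therefore (15) and Steps 4 and 5 of Appendix D bound the loss on $\mathcal G$ by
$$\big(\Psi((1+\epsilon)c+\epsilon\mathbf 1,J_T)+o(1)\big)L.$$
The strategy's observations come from disjoint, fixed ranges of samples. They can be defined regardless of the checks, and they have exactly the required Gaussian laws. Their sum is $Z_T+o(1)$ in probability.

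Since $c$ is bounded, (10) and (13) give
$$\limsup_T\mathrm{Rg}_T(\nu)/L\le(1+\epsilon)(c^*+\epsilon)+C\epsilon.$$
Rescaling $\epsilon$ completes the proof. ∎

### F. Proof of Theorem 5

In the instances below, almost all the noise comes from an arm that can be pulled before the expensive exploration. Reading this noise requires knowing that arm's mean to accuracy $o(T^{-1/2})$. No algorithm has this knowledge throughout a continuum of instances.

We choose small parameters in this order: $\alpha$; then $p$ and $\gamma=1/k$; then $\Delta$; and last a square $\mathcal H\subset\mathbb R^2$ centered at zero.

**Step 1** defines the instances. For $h\in\mathcal H$, let $\nu^h$ have independent Bernoulli rewards and costs. Omitting the time coordinate, the mean costs are
$$\lambda_1=(0.3,0.3)+\gamma h,\qquad\lambda_2=(0.6,0.6)-(1-\gamma)h,$$
$$\lambda_3=\lambda_2+(0.1,-0.1),\qquad\lambda_4=\lambda_2-(0.1,-0.1).$$
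Put $b=(1-\gamma)\lambda_1+\gamma\lambda_2$, which does not depend on $h$.

The rewards do not depend on $h$ either. With $\bar y=(p,p,1/2)$ and the costs at $h=0$, set
$$\mu_x=\bar y\cdot\lambda_x\ \ (x=1,2),\qquad\mu_x=\bar y\cdot\lambda_x-\Delta\ \ (x=3,4).$$

No four of the seven cost columns lie in a plane through the origin. Hence each determinant in (A1) is a nonzero linear function of the arms' rewards. Perturb the rewards by at most $\Delta^2$ so that (A1) holds, and redefine $\Delta:=\mu_2-(\mu_3+\mu_4)/2$. For small $\mathcal H$, all $\nu^h$ are regular.

The line $r_1=r_2=0$ passes near $\bar y$, and $r_3+r_4=2\Delta$ on it. It follows that $I=\{1,2\}$ and $(s^*_1,s^*_2)=(1-\gamma,\gamma)$. The bases in $\mathcal B$ are $J_3=\{1,2,3\}$ and $J_4=\{1,2,4\}$. In each, the missing arm has reduced cost $2\Delta$. The basis $J(Z)$ is determined by the sign of $\zeta\cdot Z$, where $\zeta=\zeta(h)$ is a unit normal to $\lambda_1$ and $\lambda_2$.

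**Step 2** bounds $c^*(\nu^h)$ from above. For small $\Delta$ and $\mathcal H$, the vector $c_3=c_4=1/\Delta$ clears $u=((1-\gamma)^2,0)$.

Otherwise, there would be alternatives with total divergence below $\Delta$ and $s'_1<(1-\gamma)^2$, along a sequence with $\Delta,h\to0$. Their means converge to those of the instance with $\Delta=h=0$. Their primal and dual solutions are bounded, so a subsequence of $s'$ converges to an optimal solution of that instance. There $\bar y>0$ is dual optimal, so all slacks vanish. Arms 2, 3, and 4 lie on a line that misses arm 1, which forces $s_1=1-\gamma$. This is a contradiction.

The player uses this $c$ to observe $k-1$ blocks of arm 1, and then guesses $J(Z)$ from the sign seen so far. The unobserved variance is $O(\gamma)$, so the guess is wrong with probability $O(\sqrt\gamma)$.

Choose $y\in F(\theta,I)$ so that the arm in the guessed basis has reduced cost $2\alpha\Delta$ and the other arm has reduced cost $2(1-\alpha)\Delta$. Raise $c$ to
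$$c_x=\frac{(1+3p)^2}{2r_x(y)^2}\qquad(x=3,4).$$

The reward minus the cost priced at $y$ has range at most $1+3p$. By Pinsker's inequality, making $r'_x(y)$ negative requires $D(\nu_x,\theta'_x)\ge1/c_x$. Every alternative with $F(\theta',I)=\emptyset$ does so for $x=3$ or $x=4$. Hence $c$ clears $s^*$.

The same inequality gives $1/(2K_{x,J})\le(1+3p)^2/(16\Delta^2)\le c_x$. Therefore
$$0<c^*(\nu^h)\le\frac{(1+3p)^2}{4\Delta}\Big(\frac1{(1-\alpha)^2}+\frac{O(\sqrt\gamma)}{\alpha^2}\Big).\tag{22}$$
Positivity follows from the second term of the maximum in (2).

**Step 3** shows that exploration must precede heavy use of arm 2. Fix a consistent algorithm. Raise both $\mu_3$ and $\mu_4$ by slightly more than $\Delta$, keeping the instance regular. In this alternative, arm 2 belongs to no basis.

Each changed arm has divergence $(2+o(1))\Delta^2$ as $p,\Delta\to0$. We may therefore assume that both divergences are below $2\Delta^2/(1-\alpha)$. Put
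$$n_0:=\lfloor(1-\alpha)L/(2\Delta^2)\rfloor.$$

By (11), arm 2 receives $t_0$ pulls with probability at most $T^{-1+o(1)}$ under the alternative. Under $\nu^h$, it does so with probability tending to one. By Lemma 11, with probability tending to one under $\nu^h$, the sum $N_3+N_4$ reaches $n_0$ before $N_2$ reaches $t_0$.

Let $q$ be the fraction of these $n_0$ pulls given to arm 3, with $q=0$ if this event fails. Then $q$ depends only on the first $T$ samples of arm 1, the first $t_0$ samples of the other arms, and the algorithm's own randomness. Put
$$g_T(h):=\mathbb E_h\big[q\mathbf 1_{\{J_T=J_4\}}+(1-q)\mathbf 1_{\{J_T=J_3\}}\big]\in[0,1].$$
By (10),
$$\limsup_T\frac{\mathrm{Rg}_T(\nu^h)}L\ge\frac{1-\alpha}\Delta\limsup_Tg_T(h).\tag{23}$$

**Step 4** shows that $q$ cannot predict $J_T$ on average. Draw $h$ uniformly from $\mathcal H$. Let $\tilde\lambda$ be the average cost vector of the first $T$ samples of arm 1. Let $\tilde h$ be the corresponding estimate of $h$, projected onto $\mathcal H$.

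Since $\tilde h-h=O(T^{-1/2})$ in probability and $t_0=o(T)$, we may draw the first $t_0$ samples of the other arms from $\nu^{\tilde h}$ instead of $\nu^h$. This changes the joint law by $o(1)$ in total variation. Afterwards, $q$ is a randomized function of the samples of arm 1 alone.

The two mean costs of arm 1 are Bernoulli parameters with independent uniform priors. By the Bernstein–von Mises theorem [19, Ch. 10], the posterior law of $\sqrt T(\lambda_1-\tilde\lambda)$ approaches a centered nondegenerate Gaussian in these two coordinates. The convergence is in total variation, in probability. Also, $\zeta(h)-\zeta(\tilde h)\to0$ in probability. So the sign of $\zeta\cdot(\lambda_1-\tilde\lambda)$ is asymptotically a fair coin independent of $q$.

The difference $Z_T-\sqrt T(\lambda_1-\tilde\lambda)$ has variance $O(\gamma)+o(1)$. By the central limit theorem, this sign determines $J_T$ except with probability $O(\sqrt\gamma)+o(1)$. Hence the average of $g_T$ over $\mathcal H$ is at least $1/2-O(\sqrt\gamma)-o(1)$.

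Since $g_T\le1$, the reverse Fatou lemma gives an $h$ with $\limsup_Tg_T(h)\ge1/2-O(\sqrt\gamma)$. For this $h$, the ratio of (23) to (22) is at least
$$\frac{2(1-\alpha)(1-O(\sqrt\gamma))}{(1+3p)^2\big((1-\alpha)^{-2}+O(\sqrt\gamma)/\alpha^2\big)}.$$
With the parameters chosen small in the stated order, this exceeds $a$. ∎
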